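\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dv}{div}

\title{Sampling and reconstruction of $k$-convex\\ and plurisubharmonic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery from point samples of functions of $d$ variables whose Hessian lies in the G{\aa}rding cone of an isotropic elliptic null Lagrangian of degree $k$. The main examples are the $k$-convex functions, which range from subharmonic ($k=1$) to convex ($k=d$), and the plurisubharmonic functions ($k=d/2$). For uniformly bounded functions that obey the constraint and a Lipschitz bound on a fixed neighborhood of the unit cube, we show that the sampling numbers in $L_p$, $1\le p\le\infty$, decay like $n^{-r/d}$ with $r=1+k/\max\{p,k,d-k\}$. The bounds match up to logarithms if $k\le d/2$, and up to a factor $n^\epsilon$ otherwise. For the same classes, the entropy numbers in $L_\infty$ decay like $n^{-1/\max\{d/2,d-k\}}$ up to logarithms. Thus Bronshtein's exponent for convex functions persists exactly when $k\ge d/2$. The main tool is a maximum principle of Aleksandrov type in which the diameter of a possibly nonconvex set is replaced by its volume, at the cost of an arbitrarily small power of the resolution.
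\end{abstract}

\section{Introduction}

\subsection{Recovery from point samples}

Let $\Omega:=[0,1]^d$ with $d\ge2$, and write $L_p:=L_p(\Omega)$. Suppose that an unknown function belongs to a model class $\cK$ of continuous functions and is observed on a finite set $\Lambda$ of data sites. The best error that can be guaranteed from these observations is
\[
\rho(\cK;\Lambda)_{L_p}:=\inf_{A:\R^\Lambda\to L_p}\ \sup_{u\in\cK}\|u-A(u|_\Lambda)\|_{L_p}.
\]
Its infimum over all sets of $n$ sites in $\Omega$ is the {\it sampling number} $\rho_n(\cK)_{L_p}$. These quantities are governed by the differences that the data cannot detect,
\[
\cH_\Lambda:=\{u-v:\ u,v\in\cK,\ u=v\ \text{on }\Lambda\}.
\]
Indeed,
\begin{equation}\label{diam}
\tfrac12\sup_{f\in\cH_\Lambda}\|f\|_{L_p}\le\rho(\cK;\Lambda)_{L_p}\le\sup_{f\in\cH_\Lambda}\|f\|_{L_p},
\end{equation}
and the upper bound is achieved by any map that returns an element of $\cK$ fitting the data. We shall also consider the {\it entropy numbers} $\varepsilon_n(\cK)_{L_p}$, the infimum of the radii for which $2^n$ balls of $L_p$ cover $\cK$.

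For isotropic Sobolev and Besov balls, uniform grids and linear reconstruction give the optimal sampling rate, see \cite{NT,KU}. Bonito, Cohen, Dahmen, DeVore, Petrova and Siegel \cite{BCD} discovered that a shape constraint can change this. For the class $\cL$ of convex, $1$-Lipschitz functions on $\Omega$ that are bounded by one, they proved that, up to logarithms,
\begin{equation}\label{convexrate}
\rho_n(\cL)_{L_p}\asymp n^{-\min\{2,\,1+d/p\}/d},
\end{equation}
whereas tensor product grids give only $n^{-(1+1/p)/d}$. An older phenomenon of the same kind is Bronshtein's theorem \cite{Br},
\begin{equation}\label{bron}
\varepsilon_n(\cL)_{L_\infty}\asymp n^{-2/d}.
\end{equation}
In both cases convex functions do much better than their smoothness suggests, since their second derivatives are only measures.

The proof of \eqref{convexrate} uses supporting hyperplanes, the convexity of sections, data sites that meet every large convex set, and Mahler's inequality. It leaves open whether the gain is peculiar to convexity, and what determines the critical value $p=d$. This paper answers both questions for a family of constraints under which functions have, in general, neither supporting hyperplanes nor convex sections.

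\subsection{Model classes defined by a Hessian constraint}

Let $F$ be a real homogeneous polynomial of degree $k\ge1$ on the symmetric $d\times d$ matrices, with $F(I)=1$. Its gradient $F'(M)$ is the symmetric matrix for which the derivative of $F$ at $M$ in the direction $N$ is $\tr(F'(M)N)$. We make three assumptions.
\begin{itemize}
\item[(H1)] {\it Hyperbolicity and ellipticity.} For every $M$ one has $F(M+sI)=\prod_{i=1}^k(s+\lambda_i(M))$ with real $\lambda_i(M)$, and the G{\aa}rding cone $\Gamma:=\{M:\min_i\lambda_i(M)\ge0\}$ contains all positive semidefinite matrices.
\item[(H2)] {\it Null Lagrangian.} $F(M)$ is a linear combination of the $k\times k$ minors of $M$.
\item[(H3)] {\it Isotropy.} $F'(I)=\frac kd I$.
\end{itemize}
A continuous function is {\it $F$-convex} on an open set if the Hessians of its mollifications take values in $\Gamma$. There are two principal families of examples.
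\begin{itemize}
\item If $F$ is a multiple of the $k$-th elementary symmetric function of the eigenvalues, $1\le k\le d$, we obtain the {\it $k$-convex functions} of \cite{CNS,TW2}. They are the admissible functions for the $k$-Hessian equation. The cases $k=1$ and $k=d$ give the subharmonic and the convex functions.
\item If $\R^d=\mathbb C^N$ and $F(D^2u)$ is a multiple of the $k$-th elementary symmetric function of the eigenvalues of $(\partial^2u/\partial z_i\partial\bar z_j)$, $1\le k\le N$, we obtain the admissible functions for the complex Hessian equations. The case $k=N=d/2$ gives the {\it plurisubharmonic functions}. Here (H2) follows from the Cauchy--Binet formula.
\end{itemize}

The constraint will be imposed on the larger cube $D:=(-1,2)^d$, while errors are measured on $\Omega$. Our two model classes are
\begin{align*}
\cL_F&:=\{u:\ u\text{ is $F$-convex and $1$-Lipschitz on $D$, and }|u|\le1\text{ on }\Omega\},\\
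\cB_F&:=\{u:\ u\text{ is $F$-convex on $D$, and }|u|\le1\text{ on }D\}.
\end{align*}
A convex Lipschitz function extends to $\R^d$ with the same Lipschitz constant. Hence, after restriction to $\Omega$, we have $\cL\subset\cL_F$, with equality for $F=\det$. For $\cB_F$ we allow data sites in $D$, and denote the resulting sampling numbers by $\rho^D_n$.

\subsection{Outline of the paper}

The main results are stated in \S\ref{S:main}. For $1\le p\le\infty$, the sampling numbers of $\cL_F$ decay like
\[
n^{-r/d},\qquad r=1+\frac{k}{\max\{p,k,d-k\}},
\]
up to logarithms if $k\le d/2$ and up to $n^\epsilon$ if $k>d/2$. Independent uniform data sites achieve this rate. Thus, for $k\ge d/2$, second order accuracy holds precisely for $p\le k$, and the critical value $d$ in \eqref{convexrate} is the degree of the determinant. We also show that \eqref{bron} holds for $\cL_F$, up to logarithms, if and only if $k\ge d/2$. When $k>d/2$, the class $\cB_F$ has the same sampling exponents as the unit ball of $W^2(L_k)$, although it is not contained in that space.

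For $k=d$, the estimates of \cite{BCD,Br} are finer than ours in their subpolynomial factors, see also \cite{GS}. For $1<k<d$ we know of no earlier determination of these exponents. The lower bounds of \cite[Theorem 2.2]{BCD} apply to $\cL_F\supset\cL$. It follows that tensor product grids lose a power of $n$ whenever $k\ge2$ and $\max\{1,(d-k)/k\}<p<\infty$. In this range, therefore, our rates do not follow from an embedding into an isotropic smoothness class.

The proofs combine nonlinear potential theory with a combinatorial dimension. The total Hessian mass $\int F(D^2u)$ is locally bounded on our classes. In \S\ref{S:max} we estimate how much of it is needed to support one perturbation of a given height. The classical estimates of this type involve the diameter of the perturbation \cite{TW1,La,KT}. The central point of the paper is an estimate in terms of its volume, which takes over the role of Mahler's inequality. In \S\ref{S:entropy} we deduce how many values of a function in $\cH_\Lambda$ can vary independently. In \S\ref{S:sampling} this count and the volume of the level sets are improved alternately, using successive batches of random sites. The lower bounds are in \S\ref{S:lower}. In \S\ref{S:remarks} we show that neither (H2) nor (H3) can be dropped.

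Constants $c,C>0$ may change from line to line. They depend on $F$, and on $p$ and $\epsilon$ where these occur. We write $|E|$ for Lebesgue measure, $B(y,R)$ for open Euclidean balls, and $\log$ for the binary logarithm.

\section{Hessian constraints and main results}\label{S:main}

\subsection{Elementary properties of $F$-convex functions}

By G{\aa}rding's theorem \cite{Ga}, $\Gamma$ is a closed convex cone on which $F^{1/k}$ is concave. Its interior is $\Gamma^\circ=\{M\in\Gamma:F(M)>0\}$. Concavity and homogeneity give
\begin{equation}\label{mono}
F(M+N)\ge F(M)\ge0,\qquad M,N\in\Gamma.
\end{equation}
In particular $F'(M)$ is positive semidefinite on $\Gamma$. By (H1),
\begin{equation}\label{steiner}
F(M+sI)=\sum_{j=0}^k s^{k-j}F_j(M),\qquad F_0=1,\quad F_k=F,\quad F_j\ge0\ \text{on }\Gamma.
\end{equation}
Since $F_1(M)=\frac kd\tr M$, the trace is nonnegative on $\Gamma$.

A continuous function $u$ is $F$-convex exactly when $\tr(AD^2u)\ge0$, in the sense of distributions, for every $A$ in the dual cone of $\Gamma$. This dual cone consists of positive semidefinite matrices and contains $I$, so it suffices to test its positive definite elements. For each of these, the condition is subharmonicity after a linear change of variables. Therefore $F$-convexity is local, and it is preserved by sums, positive multiples and finite maxima.

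We use (H2) in two ways. First, the rows of $F'(D^2u)$ are divergence free for every smooth $u$. This is the Piola identity, see \cite{BCO}. Consequently,
\begin{equation}\label{div}
F(D^2u_1)-F(D^2u_2)=\dv\big(A\nabla(u_1-u_2)\big),\qquad A:=\int_0^1F'\big(sD^2u_1+(1-s)D^2u_2\big)\,ds.
\end{equation}
Second, $F$ is affine in every direction of rank one. Put
\[
\nu:=\frac dk,\qquad \alpha:=2-\nu,
\]
so that $\alpha>0$ exactly when $k>d/2$. For a unit vector $e$, (H3) gives $F(\tau I-s\,e\otimes e)=\tau^{k-1}(\tau-s/\nu)$. Thus
\begin{equation}\label{riesz}
I-s\,e\otimes e\in\Gamma\iff s\le\nu.
\end{equation}

For $a>0$ define the smooth radial function
\[
G_a(x):=g_a(|x|),\qquad g_a(R):=\int_0^R s\,(s^2+a^2)^{-\nu/2}\,ds.
\]
Its Hessian is $(|x|^2+a^2)^{-1-\nu/2}\big(a^2I+|x|^2I-\nu\,x\otimes x\big)$. By \eqref{riesz}, $G_a$ is $F$-convex, and
\begin{equation}\label{core}
D^2G_a-ca^{-\nu}I\in\Gamma\quad\text{on }B(0,a).
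\end{equation}
For $R\ge a$,
\begin{equation}\label{gsize}
g_a(R)\le C\begin{cases}R^\alpha,&k>d/2,\\ \log(2R/a),&k=d/2,\\ a^\alpha,&k<d/2.\end{cases}
\end{equation}

The following H\"older estimate is due to Trudinger and Wang \cite{TW1} for $k$-convex functions.

\begin{lemma}\label{L:holder}
Let $k>d/2$, and let $u$ be $F$-convex near $\overline{B(y,R)}$, with oscillation $\omega$ on this ball. Then $u(x)-u(y)\le\omega(|x-y|/R)^\alpha$ for $x\in B(y,R)$.
\end{lemma}

\begin{proof}
We may assume that $u$ is smooth and $\omega>0$. Let $0<\alpha'<\alpha$. A positive maximum of $u-u(y)-\omega(|\cdot-y|/R)^{\alpha'}$ would be attained at an interior point other than $y$. There $D^2u$ would be bounded above by a positive multiple of $I-(2-\alpha')e\otimes e$. This matrix would then lie in $\Gamma$, contrary to \eqref{riesz}. Now let $\alpha'\to\alpha$.
\end{proof}

\subsection{Main results for the model classes $\cL_F$ and $\cB_F$}

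We use the notation
\[
r:=1+\frac{k}{\max\{p,k,d-k\}},\qquad \gamma:=\max\Big\{\frac d2,\,d-k\Big\}.
\]

\begin{theorem}\label{T:L}
Let $F$ satisfy {\rm(H1)--(H3)}, and let $1\le p\le\infty$, $\epsilon>0$ and $n\ge2$.

\smallskip\noindent{\rm(i)} If $\Lambda$ consists of $n$ independent uniform points in $\Omega$, then with probability at least $1-1/n$,
\[
\rho_n(\cL_F)_{L_p}\le\rho(\cL_F;\Lambda)_{L_p}\le Cn^{-r/d}\begin{cases}(\log n)^4,&k\le d/2,\\ n^\epsilon,&k>d/2.\end{cases}
\]

\noindent{\rm(ii)} One has $\rho_n(\cL_F)_{L_p}\ge cn^{-r/d}$.

\smallskip\noindent{\rm(iii)} One has $cn^{-1/\gamma}\le\varepsilon_n(\cL_F)_{L_\infty}\le Cn^{-1/\gamma}(\log n)^3$.
\end{theorem}

For example, Lipschitz plurisubharmonic functions on $\mathbb C^N$ can be encoded in $L_\infty$, and sampled in $L_p$ for $p\le N$, at the rate $n^{-1/N}$ up to logarithms. This is the rate of $C^2$ functions of $2N$ real variables.

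\begin{theorem}\label{T:B}
Let $F$ satisfy {\rm(H1)--(H3)}, and let $1\le p\le\infty$, $\epsilon>0$ and $n\ge2$.

\smallskip\noindent{\rm(i)} If $k>d/2$, then
\[
cn^{-\frac2d+(\frac1k-\frac1p)_+}\le\rho^D_n(\cB_F)_{L_p}\le Cn^{-\frac2d+(\frac1k-\frac1p)_++\epsilon}
\]
and $cn^{-2/d}\le\varepsilon_n(\cB_F)_{L_\infty}\le Cn^{-2/d}(\log n)^3$.

\smallskip\noindent{\rm(ii)} If $k\le d/2$, then $\rho^D_n(\cB_F)_{L_p}\ge1/2$.
\end{theorem}

\section{A maximum principle in terms of volume}\label{S:max}

This section does not involve sampling. Its constants may also depend on the exponent $\beta$ below.

\begin{theorem}\label{T:max}
Let $0<\beta\le1$ and $0<\delta\le R$. Let $v,w$ be smooth and $F$-convex near $\overline{B(y,2R)}$, and suppose that on this ball $\phi:=w-v$ satisfies
\[
\phi\le1,\qquad\phi(y)\ge\tfrac78,\qquad|\phi(x)-\phi(x')|\le(|x-x'|/\delta)^\beta.
\]
Put
\[
M:=\int_{\{\phi>1/4\}\cap B(y,2R)}F(D^2v+R^{-2}I),\qquad U:=\{\phi>\tfrac12\}\cap B(y,R).
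\]
{\rm(i)} One has
\[
M\ge c\begin{cases}R^{d-2k},&k>d/2,\\ (\log(2R/\delta))^{-k},&k=d/2,\\ \delta^{d-2k},&k<d/2.\end{cases}
\]
{\rm(ii)} If $k>d/2$, then for every $\epsilon>0$,
\[
M\,|U|^{\theta}\ge c\,(\delta/R)^\epsilon,\qquad\theta:=\frac{2k}d-1.
\]
\end{theorem}

Part (i) is a form of the known capacity estimates for balls \cite{BT,La}. Part (ii) makes no assumption on the shape of $U$. For $F=\det$ it bounds from below the product of a volume and the measure of a gradient image, as Mahler's inequality does in \cite{BCD}.

\subsection{Comparison of Hessian masses}

We begin with the smooth case of the comparison principle of Bedford and Taylor \cite{BT}, see \cite{TW1} for real Hessians.

\begin{lemma}\label{L:comp}
Let $u_1,u_2$ be smooth and $F$-convex near the closure of a ball $B$, with $u_2\le u_1$ on $\partial B$. Then, with $W:=\{u_2>u_1\}\cap B$,
\[
\int_WF(D^2u_2)\le\int_WF(D^2u_1).
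\]
\end{lemma}

\begin{proof}
Let $\chi$ be smooth, nondecreasing, and zero in a neighborhood of $(-\infty,0]$. The matrix $A$ in \eqref{div} is positive semidefinite, so
\[
\int_B\chi(u_2-u_1)\big(F(D^2u_1)-F(D^2u_2)\big)=\int_B\chi'(u_2-u_1)\,A\nabla(u_2-u_1)\cdot\nabla(u_2-u_1)\ge0.
\]
Let $\chi$ increase to the indicator function of $(0,\infty)$.
\end{proof}

Suppose that $u$ is smooth and $F$-convex near $\overline{B(z,2R)}$, with oscillation $\omega>0$ on this ball. Taking $u_2=u$ and $u_1=\min u+\omega(|x-z|^2-R^2)/(3R^2)$ gives the standard mass bound
\begin{equation}\label{mass}
\int_{B(z,R)}F(D^2u)\le CR^{d-2k}\big(\osc_{B(z,2R)}u\big)^k.
\end{equation}

The next lemma compares two scales. It is modeled on the comparison arguments for Lelong numbers \cite{De}, with the masses restricted to level sets of $\phi$.

\begin{lemma}\label{L:growth}
Let $v,w$ be smooth and $F$-convex near $\overline{B(z,R)}$, let $\phi:=w-v\le1$, and put $u:=v+w$. If $s\ge0$, $0<\eta\le1$ and $0<a\le\sqrt\eta\,R$, then
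\[
\int_{\{\phi>s+2\eta\}\cap B(z,a)}F\Big(D^2u+\frac{c\,\eta\,a^{-\nu}}{g_a(R)}I\Big)\le2^k\int_{\{\phi>s\}\cap B(z,R)}F(D^2u+R^{-2}I).
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{L:comp} on $B(z,R)$ to
\[
u_1:=u+v+\frac{|x-z|^2}{R^2},\qquad u_2:=u+w-s+\eta\Big(\frac{G_a(x-z)}{g_a(R)}-1\Big).
\]
The last bracket lies in $[-1,0]$. Hence $u_2\le u_1$ on the boundary, and
\[
\{\phi>s+2\eta\}\cap B(z,a)\subset W\subset\{\phi>s\}.
\]
By \eqref{mono}, $F(D^2u_1)\le F(2D^2u+2R^{-2}I)$. On $B(z,a)$, the required lower bound for $F(D^2u_2)$ follows from \eqref{mono} and \eqref{core}.
\end{proof}

\subsection{The bound in terms of the radius: proof of (i) in Theorem \ref{T:max}}

Both assertions of the theorem are invariant under dilations, so we take $R=1$. Put
\[
u:=v+w,\qquad\mu_j(E):=\int_EF_j(D^2u),\qquad M':=\int_UF(D^2u+I)=\sum_{j=0}^k\mu_j(U).
\]
The $\mu_j$ are nonnegative measures, and $\mu_0$ is Lebesgue measure. Apply Lemma \ref{L:comp} on $B(y,2)$ to
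\[
u_1:=2v+\tfrac34|x-y|^2,\qquad u_2:=u+\tfrac12|x-y|^2-\tfrac14.
\]
Here $u_2-u_1=\phi-\frac14-\frac14|x-y|^2$, so that $U\subset W\subset\{\phi>\frac14\}$. We obtain $M'\le2^kM$. It therefore suffices to prove both assertions for $M'$.

Let $a:=8^{-1/\beta}\delta$. Then $\phi>\frac34$ on $B(y,a)$. Lemma \ref{L:growth} with $s=\frac12$ and $\eta=\frac18$ gives
\[
M'\ge c\,a^d\big(a^{-\nu}/g_a(1)\big)^k=c\,g_a(1)^{-k},
\]
and (i) follows from \eqref{gsize}.

\subsection{The bound in terms of the volume: proof of (ii) in Theorem \ref{T:max}}

We keep the above notation, and note that $\theta=\alpha/\nu\in(0,1]$. The idea is to descend through scales of ratio $L$. Suppose that $\mu_j$ dominates at some scale. Lemma \ref{L:growth} then has two consequences. The normalized mass at the next larger scale is greater by a factor $L^{j\alpha}$. Moreover, $\mu_j$ is spread over many balls of the next smaller scale, and in one of these the density of the level set increases by at most $L^{j\nu}$. These two factors cancel in the product of the mass and the $\theta$-th power of the density.

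\medskip\noindent{\bf Step 1: parameters.} Fix an integer $J\ge5d/\epsilon$. In this proof, $c$ and $C$ may depend on $J$, but not on $\delta$. For $0\le l\le J$, put
\[
T:=J^2,\qquad L:=L_0\,\delta^{-1/J},\qquad R_l:=\frac{L^{-l}}{T+1},\qquad\eta_l:=\frac{(2T+2)^{-l}}{4(T+1)}.
\]
We choose $L_0=L_0(J,\beta)$ so large that
\begin{equation}\label{param}
(T+1)/L\le\tfrac12\sqrt{\eta_J},\qquad(R_J/\delta)^\beta\le\eta_J.
\end{equation}
Let $b:=|B(0,R_J)|$, so that $cL^{-dJ}\le b\le1$. By \eqref{param}, $B(y,R_J)\subset U$. If $M'\ge1/b$, then $M'|U|^\theta\ge b^{\theta-1}\ge1$ and we are done. We thus assume $M'<1/b$ and put $K:=b^{-2/T}$. Then
\begin{equation}\label{Ksize}
1\le K^J\le CL^{2d}.
\end{equation}
The normalized mass of a set $E\subset U$ at scale $R_l$ is
\[
\mathfrak m_l(E):=\sum_{j=0}^kR_l^{2j-d}\mu_j(E)=R_l^{2k-d}\int_EF(D^2u+R_l^{-2}I).
\]

\noindent{\bf Step 2: choosing a level.} We construct points $z_l$ and levels $\tau_l$ with $\phi(z_l)>\tau_l$, starting from $z_0:=y$ and $\tau_0:=\frac34$. Given these, put
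\[
E_{l,i}:=\{\phi>\tau_l-i\eta_l\}\cap B(z_l,iR_l),\quad1\le i\le T+1,\qquad U_l:=E_{l,T+1}.
\]
Thus $U_0=U$. The construction will ensure that the balls defining the $U_l$ decrease with $l$, and that their levels increase. In particular $U_l\subset U$.

By \eqref{param}, $E_{l,1}\supset B(z_l,R_J)$. Hence
\[
R_l^{-d}\,b\le\mathfrak m_l(E_{l,1})\le\dots\le\mathfrak m_l(E_{l,T+1})\le R_l^{-d}M'\le R_l^{-d}/b.
\]
There is therefore an $i\le T$ for which $E_l:=E_{l,i}$ and $E_l':=E_{l,i+1}$ satisfy
\begin{equation}\label{doubling}
\mathfrak m_l(E_l')\le KX_l,\qquad X_l:=\mathfrak m_l(E_l).
\end{equation}
Let $\tau_{l+1}:=\tau_l-i\eta_l$ be the level that defines $E_l$. Choose $j_l\in\{0,\dots,k\}$ with
\begin{equation}\label{dominant}
R_l^{2j_l-d}\mu_{j_l}(E_l)\ge X_l/(k+1).
\end{equation}

\noindent{\bf Step 3: choosing the next point.} Let $l<J$. For $z\in E_l$ put
\[
U(z):=\{\phi>\tau_{l+1}-\eta_l/2\}\cap B(z,(T+1)R_{l+1}).
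\]
Since $(T+1)\eta_{l+1}=\eta_l/2$, this is the set $U_{l+1}$ that results from the choice $z_{l+1}=z$. Comparing the balls and the levels, we have
\[
U(z)\subset\{\phi>\tau_{l+1}-\eta_l\}\cap B(z,R_l)\subset E_l'\subset U_l,
\]
which also gives the nesting announced above. We apply Lemma \ref{L:growth} on $B(z,R_l)$ with
\[
s=\tau_{l+1}-\eta_l,\qquad\eta=\eta_l/4,\qquad a=(T+1)R_{l+1}.
\]
This is allowed by \eqref{param}. By \eqref{gsize}, the coefficient of $I$ on the left side of that lemma is at least $cL^\nu R_l^{-2}$. We expand by \eqref{steiner}, keep a single term, and use \eqref{doubling}. The result is
\begin{equation}\label{frostman}
R_l^{2j-d}\mu_j(U(z))\le CKL^{-(d-j\nu)}X_l,\qquad0\le j\le k,\quad z\in E_l.
\end{equation}

Let $Z$ be a maximal $R_{l+1}$-separated subset of $E_l$. The sets $U(z)$, $z\in Z$, cover $E_l$. From \eqref{dominant} and \eqref{frostman} with $j=j_l$, we infer that
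\[
\#Z\ge cK^{-1}L^{d-j_l\nu}.
\]
These sets lie in $U_l$, and no point belongs to more than $(2T+3)^d$ of them. We let $z_{l+1}$ be a point of $Z$ that minimizes $|U(z)|$. Then $\phi(z_{l+1})>\tau_{l+1}$ and $|U_{l+1}|\le C|U_l|/\#Z$. In terms of the densities $Y_l:=R_l^{-d}|U_l|$, this reads
\begin{equation}\label{Yrec}
Y_{l+1}\le CKL^{j_l\nu}\,Y_l.
\end{equation}

\noindent{\bf Step 4: conclusion.} We use \eqref{dominant} at step $l+1$, the inclusion $E_{l+1}\subset U(z_{l+1})$, and \eqref{frostman} with $j=j_{l+1}$. Since $R_{l+1}^{2j-d}=L^{d-2j}R_l^{2j-d}$, we find
\begin{equation}\label{Xrec}
X_{l+1}\le CKL^{-j_{l+1}\alpha}X_l.
\end{equation}
As $\theta\nu=\alpha$, the estimates \eqref{Yrec} and \eqref{Xrec} give
\[
X_{l+1}Y_{l+1}^\theta\le CK^2L^{\alpha(j_l-j_{l+1})}X_lY_l^\theta.
\]
The powers of $L$ telescope. Using \eqref{Ksize} and $\alpha k\le d$, we arrive at
\[
X_JY_J^\theta\le CL^{5d}X_0Y_0^\theta\le CL^{5d}M'|U|^\theta.
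\]
On the other hand $U_J\supset E_J\supset B(z_J,R_J)$, so $X_J,Y_J\ge c$. Therefore
\[
M'|U|^\theta\ge c\,\delta^{5d/J}\ge c\,\delta^\epsilon.
\]
This proves Theorem \ref{T:max}.

\section{Upper bounds for the entropy numbers}\label{S:entropy}

In this section and the next, we treat two cases together:
\[
\cK=\cL_F,\quad\beta:=1;\qquad\text{or}\qquad\cK=\cB_F,\quad k>d/2,\quad\beta:=\alpha.
\]
In both cases, $\cK$ is convex and uniformly bounded on $D$. It is uniformly $\beta$-H\"older on compact subsets of $D$, by Lemma \ref{L:holder} in the second case. We work with cubes
\[
Q=[-\kappa,1+\kappa]^d,\qquad Q'=[-\kappa',1+\kappa']^d,
\]
where $\kappa=\kappa'=0$ for $\cL_F$, and $0\le\kappa<\kappa'\le\frac14$ for $\cB_F$. In the latter case, constants may depend on $\kappa'-\kappa$.

Let $\Lambda\subset D$ be finite, possibly empty. We denote by $m(\Lambda,Q,t)$ the supremum of the numbers $m$ for which there are $y^1,\dots,y^m\in Q$ with the following property: for every $\xi\in\{-1,1\}^m$, some $f\in\cH_\Lambda$ satisfies $\xi_if(y^i)\ge t$ for all $i$. We also put
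\[
V(\Lambda,Q,t):=\sup_{f\in\cH_\Lambda}|\{x\in Q:\ |f(x)|>t\}|.
\]

\begin{prop}\label{P:count}
Let $0<t\le1$.

\smallskip\noindent{\rm(i)} One has $m(\Lambda,Q,t)\le Ct^{-\gamma}$, with an additional factor $(\log(2/t))^k$ if $k=d/2$.

\smallskip\noindent{\rm(ii)} If $k>d/2$ and $\epsilon>0$, then
\[
m(\Lambda,Q,t)\le Ct^{-d/2-\epsilon}\,V(\Lambda,Q',t/8)^\zeta,\qquad\zeta:=1-\frac d{2k}.
\]
\end{prop}

\subsection{Proof of Proposition \ref{P:count}}

Let $y^1,\dots,y^m$ be as in the definition, and let $f_\xi=u_\xi-v_\xi$ be the corresponding functions. We replace the pair $(u_\xi,v_\xi)$ by
\[
\big(\max\{u_\xi,v_\xi-t\},\ \max\{v_\xi,u_\xi-t\}\big).
\]
Both functions are still in $\cK$ and agree on $\Lambda$. Their difference is $f_\xi$ truncated to $[-t,t]$. We may therefore assume that $|f_\xi|\le t$ on $D$ and $f_\xi(y^i)=t\xi_i$.

We first produce $m$ perturbations of one and the same function. With $\E$ denoting the average over $\xi$, put
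\[
\bar v:=\E\,\frac{u_\xi+v_\xi}2,\qquad\bar w_i:=\E\Big[\frac{1+\xi_i}2\,u_\xi+\frac{1-\xi_i}2\,v_\xi\Big],\qquad\psi_i:=\frac2t(\bar w_i-\bar v)=\frac1t\,\E[\xi_if_\xi].
\]
Then $\bar v,\bar w_i\in\cK$ and $\psi_i(y^i)=1$. Bessel's inequality gives
\begin{equation}\label{bessel}
\sum_{i=1}^m\psi_i(x)^2\le t^{-2}\,\E f_\xi(x)^2\le1,\qquad x\in D.
\end{equation}
Let $A_i:=\{x\in Q':\psi_i(x)>\frac14\}$ and $V:=V(\Lambda,Q',t/8)$. By \eqref{bessel}, a point lies in at most $16$ of the sets $A_i$. If $x$ lies in one of them, then $|f_\xi(x)|>t/8$ for a proportion at least $\frac1{16}-\frac1{64}$ of the sign vectors. Hence
\begin{equation}\label{sumA}
\sum_i|A_i|\le CV.
\end{equation}

Next, we pass to smooth functions. Let $\Delta:=2\dist(\cdot,\Omega)$ for $\cL_F$, and $\Delta:=0$ for $\cB_F$. This convex function serves to keep the perturbations close to $\Omega$ in the first case. Let $v$ and $w_i$ be mollifications, with a common kernel, of $\frac2t(\bar v+\Delta)$ and $\frac2t\bar w_i$. We take the kernel so narrow that $\phi_i:=w_i-v$ differs from $\psi_i-2\Delta/t$ by at most $\frac18$ on $D':=[-\frac12,\frac32]^d$. On this cube,
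\[
\phi_i\le1,\qquad\phi_i(y^i)\ge\tfrac78,\qquad|\phi_i(x)-\phi_i(x')|\le Ct^{-1}|x-x'|^\beta.
\]

Let $c\sqrt t\le R\le\frac18$. Then Theorem \ref{T:max} applies to $v,w_i$ on $B(y^i,2R)\subset D'$, with $\delta=c't^{1/\beta}$ for a sufficiently small $c'$. Let $M_i$ and $U_i$ be the corresponding mass and set. By \eqref{bessel}, a point of $D'$ lies in at most $64$ of the sets $\{\phi_i>\frac14\}$. The function $v+|x|^2/(2R^2)$ has oscillation at most $C/t$. Applying \eqref{mass} on a fixed finite cover of $D'$, we get
\begin{equation}\label{sumM}
\sum_iM_i\le64\int_{D'}F(D^2v+R^{-2}I)\le Ct^{-k}.
\end{equation}
Now take $R=\sqrt t/8$. Theorem \ref{T:max}(i) bounds each $M_i$ from below by $ct^{d/2-k}$, $c(\log(2/t))^{-k}$ or $ct^{d-2k}$, in its three respective cases. Together with \eqref{sumM}, this proves (i).

For (ii), we take $R=\frac18$ for $\cL_F$ and $R=\min\{\frac18,\kappa'-\kappa\}$ for $\cB_F$. We claim that
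\begin{equation}\label{UA}
|U_i|\le C|A_i|.
\end{equation}
For $\cB_F$ we simply have $U_i\subset A_i$. For $\cL_F$, let $x\in U_i$ and let $\bar x$ be the nearest point of $\Omega$. Since $\psi_i$ is $(2/t)$-Lipschitz,
\[
\tfrac38<\psi_i(x)-\tfrac4t|x-\bar x|\le\psi_i(\bar x)-\tfrac2t|x-\bar x|.
\]
Thus $|x-\bar x|<t/2$ and $B(\bar x,t/16)\cap\Omega\subset A_i$. It follows that $|A_i\cap B(x,t)|\ge ct^d$. Integration over $x\in U_i$ gives \eqref{UA}.

By \eqref{sumA}, \eqref{sumM} and \eqref{UA}, there is an index $i$ for which both $M_i\le Ct^{-k}/m$ and $|U_i|\le CV/m$. Theorem \ref{T:max}(ii), with $\beta\epsilon$ in place of $\epsilon$, yields
\[
m^{1+\theta}\le Ct^{-k-\epsilon}V^\theta.
\]
Since $1+\theta=2k/d$ and $\theta/(1+\theta)=\zeta$, this proves (ii).

\subsection{Proof of the entropy bounds}

We use the following theorem of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}, see also \cite[(1.4)]{RV}. A set $Y$ is {\it $t$-shattered} by a class of functions if there is $\ell:Y\to\R$ such that, for every $Y'\subset Y$, some member of the class is at least $\ell+t$ on $Y'$ and at most $\ell$ on $Y\setminus Y'$. There are absolute constants $c,C$ with the following property. If $0<t\le1$ and a class of $[-1,1]$-valued functions on $N$ points has no $ct$-shattered set of more than $m$ points, then it has a $t$-net in the uniform norm of cardinality at most $\exp\big(C(1+m)\log^2(2N/t)\big)$.

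The class $\cH_\Lambda$ is convex and symmetric. Taking half the difference of the functions associated with $Y'$ and $Y\setminus Y'$, we see that a $t$-shattered subset of $Q$ has at most $m(\Lambda,Q,t/2)$ points. We apply the theorem to $\frac12\cH_\Lambda$ on a grid in $Q$ of spacing $ct^{1/\beta}$, and use the H\"older bound between the grid points. Let $H(\Lambda,Q,t)$ be the natural logarithm of the smallest cardinality of a $t$-net of $\cH_\Lambda$ in $C(Q)$. We obtain
\begin{equation}\label{entropy}
H(\Lambda,Q,t)\le C\big(1+m(\Lambda,Q,ct)\big)\log^2(2/t),\qquad0<t\le1.
\end{equation}

Since $0\in\cK$, we have $\cK\subset\cH_\emptyset$. By Proposition \ref{P:count}(i), $H(\emptyset,\Omega,t)\le Ct^{-\gamma}(\log(2/t))^{3\gamma}$. Here we used that $\gamma\ge1$, and that $\gamma=k$ when $k=d/2$. This gives the upper bounds for the entropy numbers in Theorems \ref{T:L} and \ref{T:B}.

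\section{Upper bounds for the sampling numbers}\label{S:sampling}

We draw the data sites independently and uniformly from $Q_0$, where $Q_0:=\Omega$ for $\cL_F$ and $Q_0:=[-\frac14,\frac54]^d$ for $\cB_F$. We put $h:=n^{-1/d}$. After enlarging the constants, we may assume that $n$ is large.

\subsection{The effect of one batch of data sites}

\begin{lemma}\label{L:batch}
Let $\Lambda$ be fixed, and let $\Xi$ consist of $N$ independent uniform points in $Q_0$. With probability at least $1-n^{-2}$,
\[
V(\Lambda\cup\Xi,Q,t)\le\frac{C\log^2n}N\big(1+m(\Lambda,Q,ct)\big),\qquad1/n\le t\le1.
\]
\end{lemma}

\begin{proof}
Fix $t$ and a $(t/4)$-net of $\cH_\Lambda$ in $C(Q)$, of cardinality $e^H$ with $H=H(\Lambda,Q,t/4)$. With each element $g$ of the net, associate the set $S_g:=\{x\in Q:|g(x)|>t/2\}$. The probability that $\Xi$ misses $S_g$ is at most $\exp(-N|S_g|/|Q_0|)$. Thus, outside an event of probability $n^{-3}$, every $S_g$ missed by $\Xi$ satisfies
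\[
|S_g|\le|Q_0|(H+3\ln n)/N.
\]
Suppose that $f\in\cH_{\Lambda\cup\Xi}$ is within $t/4$ of $g$. Then $\Xi$ misses $S_g$, and $S_g$ contains $\{x\in Q:|f(x)|>t\}$. We apply this to all dyadic $t\in[1/(2n),1]$, and conclude by \eqref{entropy} and monotonicity in $t$.
\end{proof}

We also need a uniform bound. Divide $Q_0$ into congruent cubes whose volume is a sufficiently large multiple of $(\log n)/n$. With probability at least $1-n^{-2}$, a set $\Lambda$ of $n$ random sites meets all of them. In that case,
\begin{equation}\label{sup}
\|f\|_{L_\infty}\le t_1:=C\Big(\frac{\log n}n\Big)^{\beta/d}\le1,\qquad f\in\cH_\Lambda.
\end{equation}
We shall estimate $\|f\|_{L_q}$ for $q:=\max\{k,d-k\}$. The other norms are then controlled by
\begin{equation}\label{interp}
\|f\|_{L_p}\le\|f\|_{L_q}\quad(p\le q),\qquad\|f\|_{L_p}\le\|f\|_{L_q}^{q/p}\,t_1^{1-q/p}\quad(p>q).
\end{equation}

\subsection{Proof of (i) in Theorem \ref{T:L} for $k\le d/2$}

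Here $q=d-k=\gamma$. We apply Lemma \ref{L:batch} once, starting from the empty set. By Proposition \ref{P:count}(i),
\[
V(\Lambda,\Omega,t)\le Cn^{-1}t^{-q}(\log n)^{k+2},\qquad1/n\le t\le1.
\]
For $f\in\cH_\Lambda$ it follows that
\[
\|f\|_{L_q}^q\le n^{-q}+q\int_{1/n}^1t^{q-1}V(\Lambda,\Omega,t)\,dt\le Cn^{-1}(\log n)^{k+3}.
\]
Thus $\|f\|_{L_q}\le Ch^{1+k/q}(\log n)^4$. The assertion follows from \eqref{interp} and \eqref{diam}.

\subsection{Proof of the upper bounds for $k>d/2$}

Now $q=k$, and we use several batches. Choose an integer $J\ge1$ with $2^{-J}\le\epsilon$, and divide the sites into $J$ batches of at least $n/(2J)$ points each. Let $\Lambda_l$ be the union of the first $l$ batches. For $\cL_F$ put $Q_l:=\Omega$. For $\cB_F$ put $Q_l:=[-\kappa_l,1+\kappa_l]^d$ with $\kappa_l:=(J-l)/(4J)$. In both cases $Q_J=\Omega$. We write
\[
V_l(t):=V(\Lambda_l,Q_l,t).
\]

We apply Lemma \ref{L:batch} conditionally on $\Lambda_l$, followed by Proposition \ref{P:count}(ii) with $Q=Q_{l+1}$ and $Q'=Q_l$. With probability at least $1-Jn^{-2}$, we have for all $l<J$
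\begin{equation}\label{boot}
V_{l+1}(t)\le Cn^{2\epsilon}\Big(\frac1n+\Big(\frac{h^2}t\Big)^{d/2}V_l(ct)^\zeta\Big),\qquad1/n\le t\le1.
\end{equation}
Put $\bar V(t):=(h^2/t)^k+1/n$. We claim that
\[
V_l(t)\le a_l\bar V(t),\quad0<t\le1,\qquad\text{where}\quad a_0:=|Q_0|n,\quad a_{l+1}:=Cn^{2\epsilon}a_l^\zeta.
\]
This is clear if $l=0$ or $t\le h^2$. For $t\ge h^2\ge1/n$, it follows from \eqref{boot} by induction, because $\bar V(ct)\le C\bar V(t)$ and $(h^2/t)^{d/2}\le\bar V(t)^{1-\zeta}$. Since $\zeta\le\frac12$, the recursion gives $a_J\le Cn^{5\epsilon}$.

Let $f\in\cH_{\Lambda_J}$. As $\alpha\le\beta\le1$, we have $t_1^k/n\le Ch^{2k}\log n$. Using \eqref{sup}, we obtain
\[
\|f\|_{L_k}^k\le h^{2k}+k\int_{h^2}^{t_1}t^{k-1}V_J(t)\,dt\le Cn^{5\epsilon}h^{2k}\log n.
\]
After renaming $\epsilon$, \eqref{interp} gives
\[
\|f\|_{L_p}\le Cn^\epsilon\,h^{\beta+(2-\beta)k/\max\{p,k\}}.
\]
For $\beta=1$ the exponent of $h$ is $r$, and for $\beta=\alpha$ it is $2-d(\frac1k-\frac1p)_+$. The total probability of failure is at most $(J+1)n^{-2}\le1/n$. In view of \eqref{diam}, all the upper bounds in Theorems \ref{T:L} and \ref{T:B} are now proved.

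\section{Lower bounds}\label{S:lower}

We have
\[
\frac rd=\min\Big\{\frac2d,\ \frac{1+k/p}d,\ \frac1{d-k}\Big\},
\]
where the last term is absent if $k=d$. Each term comes from a different construction. The first two extend those used in \cite{BCD}. The third has no counterpart for convex functions.

\subsection{Perturbations between the data sites}\label{SS:bumps}

Divide $\Omega$ into $N^d$ open cubes of side $h=1/N$. Given $P\in\Gamma^\circ$, fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ so small that $P+D^2\varphi\in\Gamma$ everywhere. Let $\varphi_S$ be its copy, of the same height, on a cube $S$ of the partition. Suppose that $u_0$ is smooth and $F$-convex, and that $D^2u_0-\lambda P\in\Gamma$ on the cubes of a collection $\cT$, for some $\lambda>0$. Then all the functions
\begin{equation}\label{family}
u_0+\lambda h^2\sum_{S\in\cT'}\varphi_S,\qquad\cT'\subset\cT,
\end{equation}
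are $F$-convex. In each case below, they belong to the model class after multiplication by a fixed constant.

If at least half of the cubes in $\cT$ contain no data site, \eqref{diam} gives
\[
\rho(\cK;\Lambda)_{L_p}\ge c\lambda h^2(h^d\#\cT)^{1/p}.
\]
Moreover, the functions \eqref{family} are $c\lambda h^2$-separated in $L_\infty$, so that $\varepsilon_n(\cK)_{L_\infty}\ge c\lambda h^2$ whenever $n<\#\cT$. For the sampling bounds we take $N:=\lceil(2n)^{1/d}\rceil$, so that at least half of all the cubes are empty.

\medskip\noindent{\bf (a)} Take $u_0=|x|^2/2$, $P=I$, $\lambda=1$, and let $\cT$ consist of all cubes. This gives the lower bound $cn^{-2/d}$ for the sampling numbers and the entropy numbers of both classes.

\medskip\noindent{\bf (b)} On diagonal matrices, $F$ is a linear combination of products of $k$ distinct diagonal entries. As $F(I)=1$, some coordinate projection $P$ of rank $k$ has $F(P)>0$, and hence $P\in\Gamma^\circ$. Group the cubes according to their image under $P$, and let $\cT$ be a group in which at least half of the cubes are empty. Then $\#\cT=N^{d-k}$. If $z$ is the center of a cube in $\cT$, we can take
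\[
u_0(x)=\big(h^2+|P(x-z)|^2\big)^{1/2},\qquad\lambda=c/h.
\]
This gives $\rho_n(\cL_F)_{L_p}\ge cn^{-(1+k/p)/d}$ and, if $k<d$, $\varepsilon_n(\cL_F)_{L_\infty}\ge cn^{-1/(d-k)}$.

\medskip\noindent{\bf (c)} For $k>d/2$, let $\cT$ consist of one empty cube, with center $z$. Take $u_0=G_{\sqrt d\,h}(\cdot-z)$, $P=I$ and $\lambda=ch^{-\nu}$. By \eqref{core} and \eqref{gsize}, we get $\rho_n^D(\cB_F)_{L_p}\ge cn^{-\alpha/d-1/p}$.

\medskip
This completes the proofs of Theorem \ref{T:L}(iii) and Theorem \ref{T:B}(i).

\subsection{Perturbations at the data sites: proof of (ii) in Theorem \ref{T:L}}

It remains to show that $\rho_n(\cL_F)_{L_1}\ge cn^{-1/(d-k)}$ for $k<d$. We shall raise a function on half of $\Omega$ while leaving a narrow well at every data site. Since the sites may cluster arbitrarily, we construct the wells by solving a penalized obstacle problem, following an idea of Berman \cite{Be}.

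\begin{lemma}\label{L:pde}
Let $\omega\le0$ be smooth and $\Z^d$-periodic, with $|\nabla\omega|\le1$. For every $\lambda>0$ there is a smooth periodic function $z$ such that
\[
I+D^2z\in\Gamma^\circ,\qquad F(I+D^2z)=e^{\lambda(z-\omega)}.
\]
It satisfies $z\le0$, $|\nabla z|\le1$ and $z\le\omega+C_\omega/\lambda$, where $C_\omega$ does not depend on $\lambda$.
\end{lemma}

\begin{proof}
We first check that $F'(M)$ is positive definite for $M\in\Gamma^\circ$. Choose $\tau>0$ with $M-\tau I\in\Gamma$. For a unit vector $e$, the affine function $s\mapsto F(M+s\,e\otimes e)$ is at least $\tau^{k-1}(\tau+s/\nu)$ for $s\ge0$. Its slope is therefore positive.

We now apply the continuity method on the torus to the concave elliptic equations
\[
\ln F(I+D^2z)=\lambda(z-s\omega),\qquad0\le s\le1.
\]
For $s=0$ we have the solution $z=0$. The linearization is $\mathcal D-\lambda$, where $\mathcal D\psi:=\tr(F'D^2\psi)/F$. It is invertible on periodic H\"older spaces, so the set of solvable $s$ is open.

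Evaluating the equation at the extrema of $z$ gives $\min\omega\le z\le0$. Differentiating once and twice in a unit direction $e$, and using concavity, gives
\[
\mathcal Dz_e=\lambda(z_e-s\omega_e),\qquad\mathcal Dz_{ee}\ge\lambda(z_{ee}-s\omega_{ee}).
\]
By the maximum principle, $|z_e|\le1$ and $z_{ee}\le\max|\omega_{ee}|$. Since $\tr(I+D^2z)\ge0$, the Hessian is bounded. Also, $F(I+D^2z)\ge e^{\lambda\min\omega}$. Hence $I+D^2z$ stays in a compact convex subset of $\Gamma^\circ$ that does not depend on $s$, and on which the equation is uniformly elliptic. The Evans--Krylov theorem then provides a uniform H\"older bound for $D^2z$, and Schauder theory bounds the higher derivatives, see \cite[Chapter 17]{GT}. Thus the set of solvable $s$ is also closed.

Finally, the upper bound on $D^2z$ does not depend on $\lambda$. By \eqref{mono} and the equation, neither does the resulting upper bound on $\lambda(z-\omega)$.
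\end{proof}

Let $\Lambda$ be any set of $n$ sites, and let $t:=c_0n^{-1/(d-k)}$ with $c_0$ small. Choose $\omega$ as in the lemma, equal to $-t$ on $\Lambda$ and equal to zero outside the $3t$-neighborhood of $\Lambda+\Z^d$. Let $z$ be the corresponding solution. By \eqref{div} and periodicity,
\[
\int_\Omega F(I+D^2z)=1.
\]
For $y\in\Lambda$, we apply \eqref{mass} to $z+|\cdot-y|^2/2$ and find that the integral of $F(I+D^2z)$ over $B(y,3t)$ is at most $Ct^{d-k}$. Outside these balls and their periodic translates, the integrand equals $e^{\lambda z}$. Consequently,
\[
\int_\Omega e^{\lambda z}\ge1-Cnt^{d-k}\ge\tfrac34.
\]
Recall that $z\le0$. For large $\lambda$, we conclude that $z\ge-t/4$ on at least half of $\Omega$, while $z\le-t/2$ on $\Lambda$. For a suitable constant $c$, the functions
\[
c\,\frac{|x|^2}2\qquad\text{and}\qquad c\max\Big\{\frac{|x|^2}2,\ \frac{|x|^2}2+z+\frac t2\Big\}
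\]
belong to $\cL_F$ and agree on $\Lambda$. Their distance in $L_1$ is at least $ct/8$. This completes the proof of Theorem \ref{T:L}.

\subsection{Proof of (ii) in Theorem \ref{T:B}}

Let $G(x):=-|x|^\alpha$ if $k<d/2$, and $G(x):=\ln\big(|x|/(3\sqrt d)\big)$ if $k=d/2$. By \eqref{riesz}, $G$ is $F$-convex away from the origin, where it tends to $-\infty$. For finite $\Lambda\subset D$ and $s>0$, the function
\[
\max\Big\{0,\ 1+s\sum_{y\in\Lambda}G(\cdot-y)\Big\}
\]
belongs to $\cB_F$ and vanishes near $\Lambda$. As $s\to0$, it tends to one off $\Lambda$. Comparing it with the zero function in \eqref{diam} proves the assertion.

\section{Concluding remarks}\label{S:remarks}

The exponents that we have found depend on $F$ only through its degree. This is a consequence of the divergence structure, and fails for general hyperbolic polynomials. For instance, $F(M)=M_{11}\cdots M_{dd}$ has degree $d$ and satisfies (H1) and (H3), but not (H2). It defines the separately convex functions. With $e=(1,\dots,1)$, the matrix $P=e\otimes e$ is interior to its cone. We may therefore repeat construction (b) of \S\ref{SS:bumps} with $u_0=(h^2+(e\cdot(x-z))^2)^{1/2}$, using the empty cubes along a hyperplane orthogonal to $e$. The sampling numbers of this class are thus at least $cn^{-(1+1/p)/d}$, and Theorem \ref{T:L}(i) fails for $1<p<\infty$.

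Assumption (H3) cannot be omitted either. The polynomial $F(M)=M_{11}$ satisfies (H1) and (H2). The function $x_1^2$ can then be perturbed by bumps of height $ct$ on boxes with sides $\sqrt t,t,\dots,t$. This gives $\varepsilon_n(\cL_F)_{L_\infty}\ge cn^{-1/(d-1/2)}$, contrary to Theorem \ref{T:L}(iii).

Several questions remain open. We do not know whether the factor $(\delta/R)^\epsilon$ can be removed from Theorem \ref{T:max}(ii), nor whether the factor $n^\epsilon$ in Theorem \ref{T:L}(i) can be replaced by logarithms for $d/2<k<d$. We have imposed the constraint on a neighborhood of $\Omega$. For convex Lipschitz functions this is no restriction, but for general $F$ a constraint on $\Omega$ alone would require a study of the Hessian mass near the boundary. Finally, we have not determined the entropy numbers of $\cL_F$ in $L_p$ for finite $p$ when $k<d/2$.

\end{document}
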